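# Steering the junction-tree expander: online recognition of decomposable graphs in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The junction-tree expander of Olsson, Pavlenko and Rios adds a vertex to a decomposable graph and chooses its neighbourhood at random. We ask whether it can be *steered*: what does an expansion cost when the neighbourhood is prescribed? The junction tree at hand may then be the wrong one, and the new graph need not be decomposable. We show that an admissible vertex of degree $d$ can be inserted in worst-case time $\tilde O(d+1)$, including all rewiring of the tree. Our main result is that admissibility can also be tested within this bound, in the amortized sense. When $n$ vertices with $m$ edges arrive in arbitrary order, a junction tree can be maintained, and the first vertex that destroys decomposability rejected on arrival, in total expected time $\tilde O(n+m)$. The best earlier bound known to us is $O(nm)$. Under the online matrix–vector conjecture amortization is unavoidable, since a single test can then require time $n^{2-o(1)}$.

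## 1 Introduction

Decomposable (chordal) graphs are usually handled through their junction trees, whether in graphical modelling, sparse linear algebra or database theory. For a graph with $n$ vertices and $m$ edges, one can test decomposability and find a junction tree in time $O(n+m)$ [17, 18]. These algorithms need the whole graph in advance, and they choose the order in which its vertices are visited.

Olsson, Pavlenko and Rios [16] build junction trees along an *arbitrary* vertex order. Their junction-tree expander (JTE) draws a subtree of the current tree and attaches the new vertex to parts of its cliques. They prove that every junction tree can be reached in this way. The proof runs backwards from the final tree, so it uses knowledge of the future. Going forwards, the tree at hand may not allow the extension that is wanted next (Example 1).

This suggests asking whether the expander can be steered. The vertices arrive one at a time, each with a prescribed set $N$ of earlier neighbours. Before seeing the next vertex we must either update the junction tree or report that the graph has ceased to be decomposable. Can this be done in roughly the time it takes to read $N$?

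We show that it can. There are two separate difficulties.

The first is to find the links that have to be moved. It turns out that, once the vertices of $N$ have been located in the tree, the *sizes* of the separators determine these links. This gives a deterministic update in worst-case time $\tilde O(|N|+1)$, provided that the new graph is decomposable (Theorem 1).

The second is to check this proviso. Up to $|N|$ separators must be tested for inclusion in $N$, and for a single vertex this is as hard as a Boolean vector–matrix–vector product (Theorem 3). However, a vertex that passes the test joins the separator. The successive testers of a separator are therefore pairwise adjacent, and their neighbourhoods within a complete set are nested. We use this to bound the expected cost of all tests together by $\tilde O(n+m)$ (Theorem 2).

The closest earlier work is by Berry, Heggernes and Villanger [6], who maintain a chordal graph under vertex insertions in total time $O(nm)$. Their algorithm also repairs inadmissible neighbourhoods, which ours does not. Ibarra [14] maintains a junction tree in time $O(n)$ per edge update; see also [4]. For the subclass of interval graphs, Hsu [13] obtained online recognition in time $O(m+n\log n)$. We know of no near-linear online algorithm for decomposable graphs. The admissible sets $N$ are the monophonically convex sets studied by Farber and Jamison [11], and Elmasri [10] describes admissible multi-edge changes in terms of junction trees.

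Our data structures combine known tools: top trees [1], the logarithmic method [5], coordinate sampling for near-neighbour search [15], and the rent-or-buy rule (see e.g. [3]). Obtaining a matrix–vector product by correcting the product for a nearby vector is the idea behind [2, 7].

Section 2 fixes notation, and Section 3 presents the steered expander. Section 4 describes the amortized test and states the main theorem. Section 5 shows why its two restrictions are hard to remove. All proofs are in Appendix A, and Appendix B collects the standard data structures we use.

## 2 Preliminaries

### 2.1 Graph theory

A set of vertices is *complete* if its members are pairwise adjacent, and a *clique* is a maximal complete set. A *junction tree* $T$ of a graph $G$ is a tree on the cliques of $G$ in which the cliques containing any given vertex form a subtree. As in [16], $T$ has *nodes* and *links*, while $G$ has vertices and edges. The *separator* $s_e$ of a link $e$ is the intersection of its ends, and it may be empty. A graph is *decomposable* if it has a junction tree or, equivalently, if it has no chordless cycle of length at least four.

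When $T$ is rooted, $\operatorname{top}(x)$ is the highest node containing the vertex $x$. We use the following standard facts; see [8].

* **(F1)** The nodes containing a nonempty complete set $\sigma$ form a nonempty subtree $T_\sigma$. The deepest of the nodes $\operatorname{top}(x)$, $x\in\sigma$, contains $\sigma$.
* **(F2)** $T$ has at most $n$ nodes, $\sum_e|s_e|\le m$, and $\sum_c|c|\le n+m$.
* **(F3)** Suppose that the nodes of a tree are complete sets covering all vertices and edges of $G$, that the nodes containing any given vertex form a subtree, and that no node is contained in a neighbour. Then the tree is a junction tree of $G$.

Throughout, $G_+$ is obtained from $G$ by adding a vertex $v$ with neighbourhood $N$. We call a link $e$ of $T$ *open* if $s_e\subseteq N$, and *blocked* otherwise.

**Lemma 1.**

1. *If $G_+$ is decomposable and all links of a subtree of $T$ are blocked, then the vertices of $N$ that occur in its nodes form a complete set.*
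2. *If $K$ and $K'$ are disjoint complete sets in a decomposable graph, then the neighbourhoods in $K$ of the vertices of $K'$ form a chain under inclusion.*

### 2.2 Computational conventions

Vertices are numbered in order of arrival. We assume for now that an upper bound $n$ on their number is known. We put $L=\lceil\log_2n\rceil+1$, and $\tilde O$ hides a fixed power of $L$.

Nodes and links keep their identity when they gain a vertex, and a link keeps its identity when it is moved. Our algorithm never deletes a node or a link, and never removes a vertex from one.

With the representation in Appendix B, each of the following takes worst-case time $\tilde O(1)$:

* finding the size of a stored set, testing membership in it, or testing two stored sets for equality;
* forming $S\cup\{x\}$ from a stored set $S$, without destroying $S$;
* adding or cutting a link, or identifying the component of a node after cuts;
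* finding $\operatorname{top}(x)$, or the lowest link with smallest separator on a vertical path.

## 3 Steering the expander

The JTE cannot in general produce a prescribed extension, even an admissible one.

**Example 1.** Let $G$ be the star with centre $0$ and leaves $1,2,3$, and let $T$ be the path $\{0,1\}-\{0,2\}-\{0,3\}$. The neighbourhood $N=\{0,1,3\}$ is admissible. To reach $1$ and $3$, the JTE must draw all three nodes, and its rule for creating new nodes then also joins $v$ to $2$. Every junction tree of $G$ is such a path, so no choice of $T$ serves every admissible $N$.

The following procedure rewires and expands the tree at the same time.

**Steered expander.** If $N=\emptyset$, create the node $\{v\}$, link it to any existing node, and stop. Otherwise proceed as follows.

*Step 1.* Root $T$ at a node $\rho$ that meets $N$. For a node $c$, put $X_c=\{x\in N:\operatorname{top}(x)=c\}$, and call $c$ *marked* if $X_c\neq\emptyset$. For a marked node $c\ne\rho$, let $b(c)$ be its nearest marked proper ancestor. The path from $b(c)$ to $c$ is the *segment* of $c$. Let $e(c)$ be the lowest link on the segment among those with smallest separator.

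*Step 2.* Put $k(\rho)=|X_\rho|$. For the other marked nodes, from the top down, put
$$k(c)=\min\{k(b(c)),\,|s_{e(c)}|\}+|X_c|,$$
and *select* the link $e(c)$ if $|s_{e(c)}|\le k(b(c))$.

*Step 3.* Deleting the selected links would cut $T$ into subtrees, which we call *pieces*. Reject if some piece has no marked node. For each piece $P$, let $c_P$ be a deepest marked node of $P$, and put
$$d_P=s\cup\bigcup_{c\in P}X_c .$$
Here $s$ is the separator of the link entering $P$ from above, with $s=\emptyset$ if $\rho\in P$.

*Step 4.* For each piece $P$, if some selected link leaving $P$ downwards has separator $d_P$, call one such link a *tie*. The remaining selected links are *active*. The components of $T$ minus the active links are the *regions*. Thus a region $R$ is a descending sequence of pieces joined by ties. Let $d_R$ and $c_R$ be $d_P$ and $c_P$ for its last piece $P$.

*Step 5.* Reject unless both of the following hold:

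* **(C1)** $d_R\subseteq c_R$ for every region $R$;
* **(C2)** every active link is open.

*Step 6.* For each region $R$, form the node $d_R^+=d_R\cup\{v\}$. If $d_R=c_R$, do so by adding $v$ to $c_R$. Otherwise create a new node and link it to $c_R$. Move each active link, say between $R$ and $R'$, so that it joins $d_R^+$ and $d_{R'}^+$, and add $v$ to its separator.

**Example 2.** In Example 1 take $\rho=\{0,1\}$. The other marked node is $\{0,3\}$, and the link above it is selected and active. The two regions have $d_R=\{0,1\}$ and $d_{R'}=\{0,3\}$. The output is the path $\{0,2\}-\{0,1,v\}-\{0,3,v\}$. For the inadmissible neighbourhood $N=\{1,3\}$ the same link is active, and (C2) fails.

**Theorem 1.** *Let $T$ be any junction tree of $G$.*

1. *The steered expander rejects if and only if $G_+$ is not decomposable. Otherwise it returns a junction tree of $G_+$.*
2. *Apart from Step 5, it runs in deterministic worst-case time $\tilde O(|N|+1)$.*
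3. *Step 5 can be performed in deterministic worst-case time $\tilde O(|N|^2)$.*

If $N$ is known to be admissible, Step 5 can be skipped. The running time is then near-linear in the degree of $v$, although the cliques containing $v$ may have total size of order $|N|^2$.

## 4 Testing the separators

Condition (C1) is cheap in the amortized sense, because it needs testing only when a node of comparable size is about to be created. This section deals with (C2).

### 4.1 Grouping complete sets

Our first tool sorts complete sets into groups, so that few groups are represented inside any one clique.

**Lemma 2.** *Suppose that, between expansions, nonempty complete sets $\sigma_1,\sigma_2,\dots$ are appended to a list, $O(n^3)$ of them in all. In total time $\tilde O(\sum_i|\sigma_i|)$ one can maintain a partition of the list into $O(L)$ **batches** of consecutive items, and of each batch into **groups**, with the following properties.*

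1. *Each group has a **home**, a node that contains all its members.*
2. *Each item belongs to $O(L)$ batches in the course of time, and the groups of a batch never change.*
3. *At any time, the items contained in a given complete set lie in $O(L^2)$ groups.*

### 4.2 Counting intersections along chains

Our second tool computes the intersections of fixed sets with varying query sets. It is efficient on every nested family of queries, even though it does not know the family and other queries are interleaved with it.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_r$ be nonempty vertex sets with union $U$ and total size $W=O(n^4)$. There is a randomized structure, called a **counter**, that answers a query $(D,A)$ by returning the exact values $|\sigma_i\cap D|$ for $i\in A$. Each query is assigned an integer **charge** $g$ with $0\le g\le\sum_{i\in A}|\sigma_i|$, and the following hold.*

1. *For every chain $\mathcal C$ of subsets of $U$, the queries with $D\cap U\in\mathcal C$ have total charge $O(L^2W)$. This holds for all outcomes of the random choices.*
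2. *Suppose that the sets $D$ come from a family of at most $n$ sets that is independent of the counter's random choices. Then, except with probability $O(n^{-7})$, the total running time is*
$$\tilde O\Big(W+\sum_{\text{queries}}\big(\min\{|D|,W\}+|A|+g\big)\Big).$$

### 4.3 The amortized test

We apply Lemma 2 to two lists.

**Cells.** The first list consists of the singletons $\{y\}$, appended as the vertices are accepted. We call its groups *cells* and regard them as vertex sets. The cells partition the vertices, each cell lies in its home, and each complete set meets $O(L^2)$ cells.

**Records.** Each link also stores its separator as a sequence $x_1,\dots,x_\ell$. The initial vertices come first, in any order, and later ones are appended. The binary expansion of $\ell$ cuts this sequence into at most $L$ *parcels*, whose lengths are decreasing powers of two. A parcel $x_{i+1},\dots,x_{i+2^j}$ exists as long as $i+2^j\le\ell<i+2^{j+1}$. Its *tail* is the set $\{x_{i+1},\dots,x_\ell\}$, which is less than twice as large as the parcel.

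A *record* is a frozen copy of a tail. Each existing parcel has one *live* record. The first is made when the parcel appears, and it is renewed according to the rule below. The union of the live records of a link is thus its separator. All records ever made form the second list, and from now on "group" refers to this list.

For a group $\Gamma$ and a cell $Z$, we keep a counter for the nonempty sets $\sigma\cap Z$, $\sigma\in\Gamma$. Counters are built on demand, as described in the proof of Theorem 2.

**Separator test.**

*Step 1.* List the pairs $(\sigma,Z)$ in which $\sigma$ is a live record of an active link and $Z$ is a cell meeting $\sigma$. *Keep* the pair if that link has an end in the region containing the home of $Z$.

*Step 2.* For each cell $Z$ and group $\Gamma$, let $A$ consist of the records of $\Gamma$ kept with $Z$. If $A\ne\emptyset$, query the counter of $(\Gamma,Z)$ with $(N\cap Z,A)$. Split the charge among the records $\sigma\in A$ in any way that gives each at most $|\sigma\cap Z|$.

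*Step 3.* Report that (C2) holds if and only if $\sigma\cap Z\subseteq N$ for all kept pairs.

*Renewal.* After an accepted expansion, update the parcels. Then replace every live record $\sigma$ whose accumulated charge is at least $\Lambda|\sigma|$ by a copy of the present tail of its parcel, with charge zero. Here $\Lambda$ is a sufficiently large constant multiple of $L^5$.

Keeping only some pairs in Step 1 ensures that each set $N\cap Z$ is sent to few counters. Renewal moves a costly record to a group that reflects the vertices its separator has gained since the record was made.

**Theorem 2.** *Let vertices arrive one at a time, each with its set of earlier neighbours. The steered expander with the separator test maintains a junction tree as long as the graph is decomposable, and it stops on the arrival of the first vertex for which this fails. Its answers are always correct. If $n$ vertices and $m$ edges are presented, its total expected running time is $\tilde O(n+m)$. Neither $n$ nor $m$ need be known in advance.*

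The trees and the answers do not depend on the random choices. The bound therefore also holds when each neighbourhood is chosen after inspecting the current tree.

## 5 Limits to further improvement

Theorem 2 is an amortized statement, and it does not allow vertices to be removed as in the junction-tree collapser of [16]. Both restrictions appear to be necessary.

The *online matrix–vector (OMv) conjecture* [12] concerns a $k\times k$ Boolean matrix $B$ and $k$ vectors, each of which must be multiplied by $B$ before the next is revealed. It asserts that no algorithm with error probability at most $1/3$ does this in time $O(k^{3-\varepsilon})$, for any $\varepsilon>0$. By [12, Section 2.2], it implies the same bound for computing $k$ Boolean products $u^{\mathsf T}Bw$ online, even after polynomial preprocessing of $B$.

**Theorem 3.**

1. *Under the OMv conjecture, no algorithm decides decomposability after each vertex insertion in worst-case time $O(n^{2-\varepsilon})$, for any $\varepsilon>0$.*
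2. *Suppose that Theorem 2 remained true when the most recent vertex may be deleted, with $n$ and $m$ counting all vertices and edges ever presented. Then triangles in $k$-vertex graphs could be detected in expected time $\tilde O(k^2)$.*

By part 1, the exponent in Theorem 1(3) is optimal under the conjecture.

## 6 Discussion

The expander can be steered along any admissible vertex sequence, at an amortized polylogarithmic cost per edge. Step 6 also exhibits the change in any score of the form $\prod_c\phi(c)/\prod_e\phi(s_e)$, such as a marginal likelihood. For $N\neq\emptyset$, the score is multiplied by
$$\prod_R\frac{\phi(d_R\cup\{v\})}{\phi(d_R)}\;\prod_{e\text{ active}}\frac{\phi(s_e)}{\phi(s_e\cup\{v\})},$$
a product of fewer than $2|N|$ ratios. A sequential sampler can thus propose neighbourhoods directly, without being confined to those that suit its current tree.

The power of the logarithm in Theorem 2 is large, and we have neither optimized it nor implemented the algorithm. Randomness enters only through Lemma 3. We leave open whether a deterministic algorithm achieves the same bound, and what the cost is when rejected vertices are discarded and the process continues.

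## Appendix A. Proofs and lemmas

**Proof of Lemma 1.** (1) We may assume that the subtree has a link. The sets $c\setminus N$, for $c$ in the subtree, are nonempty and complete, and those of adjacent nodes intersect. Their union $C$ therefore induces a connected graph, and every vertex of $N$ occurring in the subtree has a neighbour in $C$. Suppose that two such vertices are nonadjacent. A shortest path between them with interior in $C$ then forms, together with $v$, a chordless cycle of length at least four.

(2) If $u,u'\in K'$ have incomparable neighbourhoods in $K$, choose $y\in K$ adjacent to $u$ but not $u'$, and $y'\in K$ adjacent to $u'$ but not $u$. Then $u,y,y',u'$ is a chordless cycle. ∎

**Lemma 4.** *Suppose that $G_+$ is decomposable and $N\neq\emptyset$.*

1. *For every marked node $c$ we have $k(c)=|c\cap N|$. For $c\ne\rho$, Step 2 selects the lowest open link of the segment of $c$ if there is one, and otherwise selects nothing for $c$.*
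2. *Every piece contains a marked node. All links between the highest node of a piece and its marked nodes are blocked.*
3. *For every piece $P$ we have $d_P\subseteq c_P$.*

*Proof.* (1) We use induction from the root, where $\rho\cap N=X_\rho$. Let the segment of $c$ be $b=u_0,u_1,\dots,u_r=c$, and put $s_i=u_{i-1}\cap u_i$. The interior nodes are unmarked, so every vertex of $s_i\cap N$ has its top at or above $b$. Hence
$$b\cap N\supseteq s_1\cap N\supseteq\dots\supseteq s_r\cap N,\qquad |c\cap N|=|s_r\cap N|+|X_c|. \tag{A.1}$$

We claim that
$$\text{if } i<r \text{ and all links between } u_i \text{ and } c \text{ are blocked, then } u_i\cap N\subseteq s_r. \tag{A.2}$$
Take $x\in X_c$ and $z\in u_i\cap N$. They are adjacent by Lemma 1(1), so they share a node, which lies at or below $c$. Since also $z\in u_i$, it follows that $z\in s_r$.

Suppose first that the segment has no open link. By (A.1) and (A.2) with $i=0$, each $s_j$ contains $b\cap N$. It also contains a vertex outside $N$. Thus $|s_j|>k(b)=|s_r\cap N|$ for all $j$. Nothing is selected, and $k(c)=|c\cap N|$.

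Otherwise, let $s_i$ be the separator of the lowest open link. Then $s_i=s_r\cap N$: this is trivial if $i=r$, and follows from (A.1) and (A.2) if $i<r$. By (A.1), $s_i$ is contained in $b\cap N$ and in every separator of the segment. For the lower links the inclusion is strict, since they are blocked. So this link is $e(c)$, it is selected, and $k(c)=|s_i|+|X_c|=|c\cap N|$.

(2) By (1), every selected link is open. The root piece contains $\rho$. Any other piece is entered by a link selected for some marked node $c$. The links below it on the segment of $c$ are blocked, hence not selected, so $c$ lies in the piece.

Now let $f$ be a link on the path from the highest node of a piece $P$ to a marked node of $P$. Let $c'$ be the first marked node below $f$ on this path, so that $f$ lies on the segment of $c'$. If $f$ were open, the lowest open link of that segment would lie within $P$. This is impossible, because that link is selected.

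(3) The paths in (2) form a subtree whose links are all blocked and whose nodes cover $d_P$. Moreover $d_P\subseteq N$, as the link entering $P$ is open. By Lemma 1(1), $d_P$ is complete. The vertices of the entering separator have their tops above $P$, so (F1) gives $d_P\subseteq c_P$. ∎

**Proof of Theorem 1.** (1) If $G_+$ is decomposable, Lemma 4 shows that the procedure does not reject. Conversely, suppose that it does not reject. We show that its output is a junction tree of $G_+$. The case $N=\emptyset$ is clear.

We first check, from the root down, that $d_P\subseteq N$ for every piece $P$. The link entering $P$ is either active, and then open by (C2), or a tie, and then its separator is $d_{P'}\subseteq N$ for the piece $P'$ above.

A vertex of $N$ that occurs in $P$ either has its top in $P$ or lies in the entering separator. Hence $d_P$ is exactly the set of vertices of $N$ occurring in $P$. It strictly contains the entering separator, because $P$ has a marked node. In particular, the sets $d_P$ increase strictly down a region, and
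$$d_R=N\cap\bigcup_{c\in R}c. \tag{A.3}$$
By the junction property, an active link between $R$ and $R'$ has separator $d_R\cap d_{R'}$.

We now verify the conditions of (F3). Step 6 keeps each region connected and does not change which regions are adjacent, so the output is a tree. Its nodes are complete in $G_+$ by (C1). They cover all vertices and edges, since $N=\bigcup_Rd_R$.

The nodes containing $v$ are joined by the active links. If $x\notin N$, then $T_{\{x\}}$ contains no active link and is unchanged. If $x\in N$, then $T_{\{x\}}$ meets exactly those regions $R$ with $x\in d_R$. Its part in such a region is connected and contains $c_R$, which equals or is adjacent to $d_R^+$. The active links of $T_{\{x\}}$ now join these nodes $d_R^+$. So the nodes containing $x$ still form a subtree.

It remains to see that no node is contained in a neighbour. There are three kinds of links.

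* An old link inside a region keeps its separator, since at most one of its ends gains $v$.
* A new link has separator $d_R$, a proper subset of both $c_R$ and $d_R^+$.
* Let an active link $e$ lead from a piece $P$ of $R$ down to $R'$. We have seen that $s_e\subsetneq d_{R'}$, and also $s_e\subseteq d_P\subseteq d_R$. If $P$ is the last piece of $R$, the first of these two inclusions is strict, because no tie leaves $P$. Otherwise the second is strict.

(2) There are at most $|N|$ marked nodes and fewer than $|N|$ selected links. Sorting the marked nodes in depth-first order (Appendix B) and scanning them with a stack gives all $b(c)$. Each $d_P$ is formed from a stored separator by insertions, $|N|$ of them in total. Ties are found by equality tests. What remains is $O(|N|)$ operations from Section 2.2.

(3) We always have $k(c)\le|N|$, so selected links have separators of size at most $|N|$, and $|d_R|\le2|N|$. Both conditions can thus be tested vertex by vertex in time $\tilde O(|N|^2)$. ∎

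**Proof of Lemma 2.** We use the logarithmic method [5]. The batches are given by the binary expansion of the length of the list, and a batch is divided into groups when it is formed. This gives property 2.

To divide a batch, first use (F1) to find for each item $\sigma$ a node containing it, its *anchor*. Then proceed recursively. Given $q$ items, find a node $a$ such that no component of $T-a$ holds the anchors of more than $q/2$ items (Appendix B). The items contained in $a$, if any, form a group with home $a$. Sort the other items by the component of $T-a$ holding their anchors, and recurse on each class.

The recursion has depth $O(L)$, and an item $\sigma$ costs $\tilde O(|\sigma|)$ at each level. This proves the time bound. Property 1 persists because nodes never lose vertices.

For property 3, restrict the given complete set to the vertices present when the batch was formed. The restriction lies in a node $c$ of the tree of that time. In a recursive call, consider an item $\sigma\subseteq c$ with $\sigma\not\subseteq a$. The subtree $T_\sigma$ contains $c$ and the anchor of $\sigma$, and it avoids $a$. All such items therefore go to the same class. So the items contained in $c$ lie in at most one group per level, which gives $O(L)$ groups in each of the $O(L)$ batches. ∎

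**Proof of Lemma 3.** For $y\in U$, let $w(y)$ be the number of indices $i$ with $y\in\sigma_i$, and extend $w$ additively to subsets of $U$. Put $h=\lceil\log_2W\rceil$ and $\gamma=\lceil20\ln n\rceil$. Draw $y_1,\dots,y_{2^h}$ independently from the distribution $w/W$, and put
$$U_{-1}=\emptyset,\qquad U_j=\{y_1,\dots,y_{2^j}\}\quad(0\le j<h),\qquad U_h=U.$$
Thus $|U_j|\le2^j$ for $0\le j\le h$.

Replace each query set $D$ by $D\cap U$, which takes time $\tilde O(\min\{|D|,W\}+1)$. The *key* of $D$ at level $j$ is the pair $(j,D\cap U_j)$. Keys are kept in a dictionary of sorted sequences, so all keys of $D$ can be looked up within the same time bound.

A key at level $j\ge0$ has an *account*, initially zero, and a *price* $p_j=\lceil\gamma W/2^j\rceil$. When the account reaches the price, the key becomes *settled*. A settled key stores one set $D'$ having that key, together with the table of all values $|\sigma_i\cap D'|$. Initially only $(-1,\emptyset)$ is settled, with $D'=\emptyset$.

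Consider a query $(D,A)$. If all keys of $D$ are settled, the key at level $h$ stores the table of $D$ itself. We read off the answers and put $g=0$. Otherwise, let $j$ be the least level at which the key is unsettled, and add to its account the charge
$$g=\min\Big\{\sum_{i\in A}|\sigma_i|,\ p_j-\text{account}\Big\}.$$

If the account is still below the price, compute the answers directly, in time $\tilde O(g)$. If it has reached the price, take the set $D'$ stored at the key of $D$ at level $j-1$. Obtain the table of $D$ from that of $D'$ by one persistent update for each pair $(y,i)$ with $y\in\sigma_i\cap(D\triangle D')$. This takes time $\tilde O(|D|+w(D\triangle D')+1)$. Settle the key with $D$ and read off the answers.

(1) The members of a chain have at most $2^j+1$ distinct keys at level $j$, and no account exceeds its price. Their total charge is therefore at most
$$\sum_{j=0}^h(2^j+1)\,p_j=O(L^2W).$$

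(2) It suffices to show that $w(D\triangle D')\le p_j$ whenever a key at level $j$ is settled, since its account then pays for the new table. For $j=0$ this is trivial. For $j\ge1$, the sets $D$ and $D'$ belong to the given family and agree on $U_{j-1}$. Two fixed sets with $w(D\triangle D')>p_j$ agree on $U_{j-1}$ with probability at most
$$\exp(-2^{j-1}p_j/W)\le e^{-\gamma/2}\le n^{-10}.$$
A union bound over at most $n^2$ pairs and $O(L)$ levels completes the proof. ∎

**Proof of Theorem 2.** We may assume that a bound $n$ is known. Otherwise, double the bound and replay the input whenever it is exceeded, which costs one more logarithmic factor.

An expansion makes at most $L$ records per link, so there are $O(n^2L)$ records in all, each of size at most $n$. Lemmas 2 and 3 therefore apply, with constants that do not depend on $\Lambda$. Let $M$ be the total size of all records ever made.

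*Correctness.* If (C2) holds, every kept pair passes. Conversely, suppose that a vertex $y\notin N$ lies in the separator of an active link. Let $Z$ be the cell of $y$, and let $R$ be the region containing the home of $Z$. The subtree $T_{\{y\}}$ contains this home and an active link. It therefore contains an active link $e$ with an end in $R$. Some live record $\sigma$ of $e$ contains $y$, so the pair $(\sigma,Z)$ is kept and fails. The separator test thus decides (C2), and Theorem 1 applies.

*Building the counters.* Each group $\Gamma$ stores its incidences $(y,\sigma)$, with $y\in\sigma\in\Gamma$, sorted by $y$. A batch $I$ of the first list is an interval of vertices. To list the cells meeting a record of $\Gamma$, we go through the $O(L)$ current batches $I$.

The first time that the pair $(\Gamma,I)$ occurs, we extract the incidences with $y\in I$ and sort them by cell. We then build the corresponding counters, and store with each record concerned the cells of $I$ that it meets. Over time, a record belongs to $O(L)$ groups and a vertex to $O(L)$ batches. Hence
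$$\sum_{\text{counters}}W=O(L^2M). \tag{A.4}$$
This work, together with the upkeep of both lists, takes time $\tilde O(n+M)$.

*Stable records.* Let $G^*$ be the last decomposable graph in the sequence, and fix a junction tree $T^*$ of it. This tree is used only in the analysis. Take a centroid decomposition of $T^*$: remove a node that leaves components of at most half the size, and recurse on the components. Say that a node $a$ *dominates* the nodes of the component from which it was removed, including $a$ itself. Every node is dominated by at most $L$ nodes, one for each level of the recursion up to its own.

For a nonempty complete set $\sigma$, let $a(\sigma)$ be the first node of $T^*_\sigma$ to be removed. Since $T^*_\sigma$ is connected, $a(\sigma)$ dominates all its nodes. Consequently, if $\sigma\subseteq\sigma'$ are complete, then $a(\sigma')$ either equals $a(\sigma)$ or is removed at a deeper level.

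The *testers* of a record $\sigma$ are the accepted vertices $v$ for which its link was active while $\sigma$ was live. They are precisely the vertices appended to the separator during the life of $\sigma$. Let $\hat\sigma$ be the union of $\sigma$ and its testers. This set lies in a separator, so it is complete in $G^*$. If $\sigma$ is renewed, its successor is $\hat\sigma$.

Call $\sigma$ *stable* if $a(\hat\sigma)=a(\sigma)$. By the preceding remarks, each parcel has at most $L-1$ unstable records.

*Stable records receive little charge.* Consider the counter of $(\Gamma,Z)$, with union $U$ and size $W$. The union of all records in $\Gamma$ is complete, because it lies in the home of $\Gamma$. It is therefore contained in a node $o$ of $T^*$. For each $\sigma\in\Gamma$ we have $o\in T^*_\sigma$, so $a(\sigma)$ is one of the at most $L$ nodes dominating $o$.

If $\sigma$ is stable, all its testers lie in the clique $a(\sigma)$. Thus every accepted vertex whose query to this counter involves a stable record lies in one of at most $L$ fixed cliques of $G^*$. These vertices arrived after $\Gamma$ was formed, so they are outside the complete set $U$. By Lemma 1(2), their neighbourhoods in $U$ lie on at most $L$ chains.

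By Lemma 3(1), these queries have total charge $O(L^3W)$. Summing over the counters and using (A.4), we find that the total charge given to stable records during accepted expansions is at most
$$c_0L^5M, \tag{A.5}$$
where $c_0$ is an absolute constant. We take $\Lambda=4c_0L^5$.

*The total size of the records.* The parcels of one link that have a given length are disjoint. By (F2), all parcels that ever exist therefore have total length at most $Lm$.

For each parcel, the first record and the successors of unstable records number at most $L$, and each is less than twice as large as the parcel. These records have total size at most $2L^2m$.

Every other record succeeds a stable record $\sigma$. It has size at most $2|\sigma|$, and $\sigma$ was charged at least $\Lambda|\sigma|$ during accepted expansions. By (A.5), these records have total size at most $2c_0L^5M/\Lambda=M/2$. Since $M$ is finite, we conclude that
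$$M\le4L^2m. \tag{A.6}$$
This holds for all outcomes of the random choices.

One arriving vertex charges a record $\sigma$ at most $|\sigma|$, because the cells are disjoint. Hence the sum of all charges, including those of a rejected vertex, is at most $(\Lambda+1)M=\tilde O(m)$.

*The remaining cost of (C2).* There are fewer than $|N|$ active links. Each has at most $L$ live records, and each record meets $O(L^2)$ cells. So $\tilde O(|N|)$ pairs are listed, and this also bounds the sum of the terms $|A|$ in Lemma 3(2).

Suppose that $v$ is accepted. Fix a cell $Z$, and let $R$ be the region containing its home. By (A.3) and (C2), every record kept with $Z$ is contained in the complete set $d_R$. By Lemma 2(3), the set $N\cap Z$ is sent to only $O(L^2)$ counters. The terms $\min\{|D|,W\}$ therefore sum to
$$O(L^2)\sum_Z|N\cap Z|=O(L^2|N|).$$
For the single rejected vertex, each counter is queried at most once, so these terms sum to $\tilde O(m)$ by (A.4) and (A.6).

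*The cost of (C1).* If $c_R$ is the highest node of its piece, it contains the entering separator and is the only marked node of the piece. Then $d_R\subseteq c_R$ holds automatically. Otherwise we test the inclusion directly, in time $\tilde O(|d_R|)$.

If $v$ is accepted, the link above $c_R$ is in this case blocked, by Lemma 4(2). So $c_R\ne d_R$, and Step 6 creates a new node of size $|d_R|+1$. Nodes never shrink or disappear, so by (F2) these tests cost $\tilde O(n+m)$ in total. The same bound covers writing out the separators of new links as sequences. For the rejected vertex we have $\sum_R|d_R|\le|N|+\sum_e|s_e|\le n+m$.

*Conclusion.* By (A.4) and (A.6) there are $\tilde O(n^2)$ counters. Each uses fresh random choices, and its possible query sets are determined by the input and by its cell. So the bound of Lemma 3(2) holds for all counters, except with probability $O(n^{-4})$. On this event, the estimates above and Theorem 1(2) give total time $\tilde O(n+m)$.

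In any event, a query costs $\tilde O(W)$ and a counter is queried at most $n$ times, so the total time is $\tilde O(n^3)$. The expected time is therefore $\tilde O(n+m)$. ∎

**Proof of Theorem 3.** Given a $k\times k$ Boolean matrix $B$, let $G$ consist of a complete set $\{z,y_1,\dots,y_k\}$ and further vertices $x_1,\dots,x_k$, where $x_i$ is adjacent exactly to those $y_j$ with $B_{ij}=1$. This is a split graph, so it and its induced subgraphs are decomposable. For Boolean vectors $u$ and $w$, put
$$N=\{z\}\cup\{x_i:u_i=1\}\cup\{y_j:w_j=0\}.$$

If $u_i=B_{ij}=w_j=1$ for some $i$ and $j$, then $v,x_i,y_j,z$ is a chordless cycle of $G_+$. Otherwise every $x_i$ has a complete neighbourhood in $G_+$, and so does $v$ once the $x_i$ are removed. What then remains is complete. Hence $G_+$ is decomposable if and only if $u^{\mathsf T}Bw=0$.

(1) Insert the vertices of $G$. For each pair $(u,w)$, insert $v$, note the answer, and undo the changes made to memory. A worst-case bound $O(n^{2-\varepsilon})$ gives $k$ products in time $O(k^{3-\varepsilon})$. For a bounded-error algorithm, take the majority over $O(\log k)$ independent copies.

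(2) Let $B$ be the adjacency matrix of a graph $H$. For $i=1,\dots,k$, take both $u$ and $w$ to be the $i$th row of $B$, insert $v$, and delete it again if it is accepted. A rejection occurs if and only if $H$ contains a triangle. In all, $O(k)$ vertices and $O(k^2)$ edges are presented. ∎

## Appendix B. Standard data structures

**Sets and tables.** A vertex set is stored as a binary trie of depth $L$ on the vertex numbers, with sizes kept at the trie nodes. Trie nodes are never altered, and an insertion copies one path [9]. A balanced search tree, keyed by the level and the children of a trie node, ensures that each subtrie is stored only once. This is the usual technique of hash consing, here in deterministic form. Equal sets then have equal root pointers. The tables in Lemma 3 are made persistent by the same path copying.

**Trees.** Top trees [1] maintain a forest under adding and cutting links and changing weights. Each update, and each of the following queries, takes worst-case time $O(\log n)$:

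* the component of a node, and the distance between two nodes;
* the $i$th node on a path, and the minimum link weight on a path;
* the nearest common ancestor of two nodes with respect to any root;
* a median for positive node weights, that is, a node whose removal leaves no component with more than half the total weight.

We use a separate copy of the tree for the temporary cuts that identify pieces and regions.

Each vertex $x$ points to one node containing it. Binary search on the path from that node to the root finds $\operatorname{top}(x)$. Binary search with path minima finds $e(c)$.

Two nodes are compared in depth-first order as follows. If one is an ancestor of the other, it comes first. Otherwise, compare the identifiers of the two children of their nearest common ancestor that lead to them.

In Lemma 2, give a node holding $t$ anchors the weight $1+nt$. A median $a$ then leaves at most $q/2$ of the $q$ anchors in any component of $T-a$. The component holding an anchor is identified by the first node after $a$ on the path to it.
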